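# Conjugate Gradient Rates for Fletcher–Reeves Momentum with Large Fixed Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Lou, Wang, Yan, Yang and Ye analyzed fixed-step gradient descent with Fletcher–Reeves momentum (FRGD) on a quadratic. Their bound is the conjugate gradient rate times a factor that depends on the iterates, and it applies only while the residuals are linearly independent. We prove bounds that hold at every iteration, with constants known in advance. After the gradient term is rescaled by the momentum coefficient plus one, the method attains the Chebyshev rate for every step size in $(0,2/L)$ and every starting point. At the best step size it satisfies the classical conjugate gradient residual bound, which we show is impossible for FRGD itself. For unmodified FRGD we prove the sharp rate $1-\sqrt{\alpha\mu}$ for step sizes $\alpha\in(0,2/L)$, under one condition on the first momentum coefficient. Delaying the momentum enforces this condition. We also treat the proximal scheme of Hu et al. on quadratics, and $\ell_1$ minimization.

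## 1 Introduction

Sparse recovery seeks a vector with few nonzero entries that explains linear measurements $b\approx Mx$. It is commonly posed as

$$\min_x F(x)=\tau f(x)+g(x),\tag{1}$$

where $f$ promotes sparsity, $\tau>0$, and $g$ is a smooth misfit such as $\frac12\|Mx-b\|^2$. For $f=\|\cdot\|_1$, the problem becomes quadratic once the signs of the solution are identified. Momentum speeds up this final phase, but its best value depends on an eigenvalue that is rarely known.

Hu et al. [1], following Wang and Ye [2], take the momentum from the Fletcher–Reeves (FR) formula [3] and keep the step size fixed. Their main theorem concerns a quadratic with condition number $\kappa$ and residuals $r_l=\nabla g(x_l)$. If $r_0,\dots,r_l$ are linearly independent, it gives

$$\|r_l\|\le 2(1+K_l)\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^l\|r_0\|.\tag{2}$$

Their estimate of $K_l$ grows at least quadratically in $l$ and contains the condition number of the matrix of normalized residuals, for which no bound is given. The independence hypothesis also fails once $l$ reaches the dimension. Thus (2) does not imply convergence.

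We remove both the independence hypothesis and the uncontrolled factor. Let $\mu$ and $L$ be the extreme eigenvalues of the Hessian.

- For a rescaled FRGD with the same cost per step, (2) holds for all $l$ and all starting points with $1+K_l=\sqrt\kappa$ at the step size $2/(L+\mu)$. Every other step size in $(0,2/L)$ gives the corresponding Chebyshev rate (Theorem 1). Some modification of FRGD is necessary for this (Proposition 1).
- Unmodified FRGD has the rate $1-\sqrt{\alpha\mu}$ for every step size $\alpha<2/L$, provided its first FR coefficient is close to one (Theorem 2). The rate is sharp, and the statement fails at $\alpha=2/L$. With delayed momentum, every starting point is covered (Corollary 1).

Section 2 treats a single quadratic function. Section 3 carries the argument over to proximal schemes for (1), and Section 4 concludes.

## 2 Minimizing a single function

Section 2.1 reviews related methods, Section 2.2 analyzes the rescaled iteration, and Section 2.3 analyzes FRGD itself. Throughout this section,

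$$g(x)=\tfrac12x^{\mathsf T}Ax+x^{\mathsf T}b,\tag{3}$$

where $A$ is symmetric with extreme eigenvalues $0<\mu\le L$, and $\kappa=L/\mu$. We write $r_k=\nabla g(x_k)$ and $n_k=\|r_k\|^2$. The FR coefficient is $\beta_k=n_k/n_{k-1}$ for $k\ge1$. Every method begins with a plain gradient step and stops if a residual vanishes.

### 2.1 Literature review

FRGD is the heavy ball iteration [4] with FR momentum,

$$x_{k+1}=x_k-\alpha r_k+\beta_k(x_k-x_{k-1}).\tag{4}$$

With exact line search, the FR directions give the conjugate gradient (CG) method. Its standard energy-norm estimate [5] implies (2) with $1+K_l=\sqrt\kappa$. No Krylov method has a smaller dimension-free linear rate [6].

The bound (2) for FRGD comes from a perturbation technique of Tong and Ye [7]. Wang and Ye [2] also prove an unaccelerated rate for the first $K$ iterations, with a step size of order $K^{-2}$. Dai [8] proves global convergence of other CG formulas with constant step sizes.

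The Chebyshev semi-iterative method [9] reaches the CG rate when spectral bounds are supplied, and its adaptive versions estimate these bounds [10]. Restarts [11] and online curvature estimates [12] also avoid prior knowledge of $\mu$. The method closest to our rescaled iteration is the adaptive heavy ball method of X. Hu, Pollock, Xue and Zhu [13]. It uses momentum $\rho_k^2$ and step size $(1+\rho_k)^2/L$, with $\rho_k$ formed from residual ratios. They prove a limiting accelerated factor for a Nesterov variant in which $\rho_k$ is an exact spectral radius, and leave the analysis with residual ratios to future work.

Our proofs use three classical ideas. Comparison with a positive solution of a scalar three-term recurrence is the method of chain sequences [14]. The resolvent-weighted quadratic forms below are modeled on first integrals of discrete Neumann systems [15, 16]. Proving dissipation through the real part of a frequency response is standard in control theory [17].

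### 2.2 Rescaled FR momentum gradient descent

Suppose that $r_0$ is an eigenvector of $\alpha A$ with eigenvalue $a$. Then (4) gives $r_{k+1}=q_kr_k$, where

$$q_0=1-a,\qquad q_{k+1}=q_k+(1-q_k)^2-a.\tag{5}$$

This already limits what can be proved for FRGD.

**Proposition 1.** *If $\alpha\mu\le1/4$ and $r_0$ is an eigenvector for $\mu$, then FRGD satisfies $\|r_l\|\ge(1-\sqrt{\alpha\mu})^l\|r_0\|$. If $\kappa\ge42$, there is no $\alpha>0$ for which FRGD satisfies (2) for all $l$ and all starting points with a subexponential sequence $K_l$.*

*Proof.* The map $q\mapsto q+(1-q)^2-a$ increases on $[1/2,\infty)$ and fixes $1-\sqrt a$. This gives the first claim.

Let $\kappa\ge42$. If $\alpha L<3$, the first claim applies, and $\sqrt{\alpha\mu}<\sqrt{3/\kappa}<2/(\sqrt\kappa+1)$. If $a=\alpha L\ge3$, start from an eigenvector for $L$. Then $q_1=(a-1)^2>1+\sqrt a$, so $q_k$ increases for $k\ge1$ and the iteration diverges. ∎

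We therefore multiply the gradient term in (4) by $1+\beta_k$. Equivalently, we take a fixed gradient step and extrapolate from the previous iterate:

$$y_k=x_k-\alpha r_k,\qquad x_{k+1}=y_k+\beta_k(y_k-x_{k-1}),\qquad\beta_0=0.\tag{6}$$

This is the semi-iterative form of [9], with FR coefficients in place of the Chebyshev weights. For $0\le\xi<1$, define

$$\varrho(\xi)=\frac{\xi}{1+\sqrt{1-\xi^2}}.$$

**Theorem 1.** *Let $0<\alpha<2/L$ and $\varrho=\varrho(\|I-\alpha A\|)$. For every starting point and every $l\ge0$, iteration (6) satisfies*

$$\|r_l\|\le\frac{2\varrho^{\,l}}{1-\varrho^2}\,\|r_0\|.$$

*In particular, for $\alpha=2/(L+\mu)$,*

$$\|r_l\|\le\frac{(\sqrt\kappa+1)^2}{2\sqrt\kappa}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^l\|r_0\|\le2\sqrt\kappa\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^l\|r_0\|.$$

*Proof.* By continuity, it suffices to prove the bound with $\varrho=\varrho(\xi)$ for each $\xi\in(\|I-\alpha A\|,1)$. Put $Y=(I-\alpha A)/\xi$ and

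$$p_0=0,\qquad t_0=\xi,\qquad p_k=\beta_k/t_{k-1},\qquad t_k=\xi(1+\beta_k)-p_k.$$

The induction below shows that $t_k>0$, so these numbers are defined. The residual recurrence $r_{k+1}=(1+\beta_k)\xi Yr_k-\beta_kr_{k-1}$ becomes

$$r_{k+1}-t_kYr_k=p_k(Yr_k-t_{k-1}r_{k-1}),$$

where terms multiplied by $p_0$ are zero.

The norm $\|v\|_*^2=v^{\mathsf T}(I-Y^2)^{-1}v$ satisfies

$$\|v-Yv'\|_*^2-\|Yv-v'\|_*^2=\|v\|^2-\|v'\|^2.$$

Hence $E_k=\|Yr_{k+1}-t_kr_k\|_*^2\ge0$ obeys

$$E_k+n_{k+1}=t_k^2n_k+p_k^2E_{k-1}.\tag{7}$$

Let $\psi(t)=t(\xi-t)/(1-\xi t)$. We claim that

$$0<t_k\le\xi,\qquad p_k^2E_{k-1}\le\psi(t_k)\,n_k.\tag{8}$$

This holds for $k=0$. Assume it for $k$, and write

$$t=t_k,\qquad t'=t_{k+1},\qquad p=p_{k+1},\qquad u=p-\frac{\xi-t}{1-\xi t}.$$

Since $n_{k+1}=pt\,n_k$, equation (7) gives $0\le E_k\le t(t-u)n_k$. Thus $u\le t$, and

$$t'=\xi-p(1-\xi t)=t-u(1-\xi t)\in[\xi t^2,\xi].$$

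Moreover $1-\xi t'=(1-\xi t)(1+\xi u)$, so $1+\xi u>0$. Therefore

$$\psi(t')=p\left(t-\frac{u}{1+\xi u}\right)=p(t-u)+\frac{p\,\xi u^2}{1+\xi u}\ge p(t-u)\ge\frac{p^2E_k}{n_{k+1}}.$$

This proves (8).

Now $\beta_k=t_{k-1}(\xi-t_k)/(1-\xi t_{k-1})$, so for $l\ge1$,

$$\frac{n_l}{n_0}=\prod_{k=1}^l\beta_k=\frac{\xi(\xi-t_l)}{1-\xi^2}\prod_{k=1}^{l-1}\psi(t_k).$$

From $\xi=2\varrho/(1+\varrho^2)$ we get $\varrho^2(1-\xi t)-t(\xi-t)=(t-\varrho)^2$. Hence $0\le\psi(t_k)\le\varrho^2$, and

$$\frac{n_l}{n_0}\le\frac{\xi^2}{1-\xi^2}\,\varrho^{2l-2}=\frac{4\varrho^{2l}}{(1-\varrho^2)^2}.$$

For the second statement, substitute $\|I-\alpha A\|=(\kappa-1)/(\kappa+1)$. ∎

The parameter $\xi$ occurs only in the proof. For example, the choice $\alpha=1/L$ needs no knowledge of $\mu$ and gives $\varrho=1-\sqrt{2/\kappa}+O(1/\kappa)$.

### 2.3 FR momentum gradient descent with large step sizes

We return to the unmodified iteration (4).

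**Theorem 2.** *For every $\eta\in(0,1]$ there is $c_\eta\in(0,1)$, depending only on $\eta$, with the following property. If $0<\alpha L\le2-\eta$ and $\beta_1\ge1-c_\eta$, then FRGD satisfies*

$$\|r_l\|\le\frac{(1-\sqrt{\alpha\mu})^l}{\sqrt{\alpha\mu}}\,\|r_0\|\qquad\text{for all }l\ge0.\tag{9}$$

For FRGD, the analogue of (7) has an error term proportional to $\beta_{k+1}-\beta_k$, which has no fixed sign. We show that its sum over time has the right sign, up to small boundary terms.

*Proof.* **Step 1: the induction hypothesis.** Replacing $A$ by $\alpha A$, we assume $\alpha=1$. We work in an orthonormal eigenbasis and let $\lambda$ be the vector of eigenvalues. Products and functions of vectors are taken componentwise, and $\langle V\rangle$ is the sum of the entries of $V$.

Constants in $O(\cdot)$ depend only on $\eta$. We take $\varepsilon>0$ sufficiently small in terms of $\eta$ and set $c_\eta=\eta\varepsilon^2/8$.

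With $r_{-1}=r_0$ and $\beta_0=1$, we have for all $k\ge0$

$$r_{k+1}=B_kr_k-\beta_kr_{k-1},\qquad B_k=1+\beta_k-\lambda.\tag{10}$$

Define

$$z_k=\frac{r_k}{\|r_k\|},\qquad v_k=\frac{r_{k+1}-r_k}{\|r_k\|},\qquad W_k=z_k^2,\qquad C_k=z_k(z_k+v_k),$$

$$a_k=\langle\lambda W_k\rangle,\qquad q_k=\langle C_k\rangle,$$

and the increments

$$\delta_k=\beta_{k+1}-\beta_k,\qquad U_k=W_{k+1}-W_k,\qquad D_k=C_k-C_{k-1}.$$

Since $1-\beta_1=\langle\lambda(2-\lambda)W_0\rangle\ge\eta a_0$, we have $\mu\le a_0\le\varepsilon^2/8$.

Fix $0<\nu<\mu$, and define the comparison sequence

$$\gamma_{-1}=0,\qquad t_k=1-\gamma_k,\qquad p_k=\beta_k/t_{k-1},\qquad\gamma_k=\nu+p_k\gamma_{k-1}.\tag{11}$$

Then $t_k+p_k=1+\beta_k-\nu$. We prove by induction that

$$a_k\le\varepsilon^2,\qquad q_k\ge1-\varepsilon,\qquad\|v_k\|\le3\varepsilon,\qquad0<\gamma_k\le3\varepsilon.\tag{12}$$

This holds for $k=0$, since $v_0=-\lambda z_0$ and $\gamma_0=\nu$. Assume it for $0\le k<N$. From (10),

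$$\sqrt{\beta_{k+1}}\,z_{k+1}=z_k+v_k,\qquad v_{k+1}=\sqrt{\beta_{k+1}}\,v_k-\lambda z_{k+1}.$$

Applying these relations and (11) a bounded number of times shows that, for $0\le k\le N+3$, all quantities are defined, $\gamma_k>0$, and

$$\sqrt{a_k}+\|v_k\|+\gamma_k+|\beta_k-1|=O(\varepsilon).\tag{13}$$

Equation (10) also gives $C_k+C_{k-1}=B_kW_k$ and $B_kD_k=\beta_{k+1}W_{k+1}-\beta_kW_{k-1}$. Hence

$$\begin{aligned}D_{k+1}+D_k-B_kU_k&=\delta_kW_{k+1},\\ B_kD_k-\beta_k(U_k+U_{k-1})&=\delta_kW_{k+1}.\end{aligned}\tag{14}$$

Expanding $\|z_k+v_k\|^2$ and summing the entries of $C_k+C_{k-1}=B_kW_k$, we obtain

$$\beta_{k+1}=2q_k-1+\|v_k\|^2,\qquad q_k=q_{k-1}+\|v_{k-1}\|^2-a_k.\tag{15}$$

Consequently,

$$\delta_k=O(\varepsilon^2),\qquad|\langle\lambda^iU_k\rangle|+|\langle\lambda^iD_k\rangle|=O\big(\varepsilon^2(2-\eta)^i\big)\quad(i\ge0).\tag{16}$$

For $i=0$ this uses $\langle U_k\rangle=0$ and (15). For $i\ge1$ it uses (13) and the Cauchy–Schwarz inequality.

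**Step 2: a frequency-domain estimate.** Let $J=\{K,\dots,N-1\}$ with $0\le K<N$. Let $\omega_k>0$ be weights with $\theta_k:=\omega_{k-1}/\omega_k=1+O(\varepsilon)$. For a scalar sequence $X$, put

$$\|X\|_J^2=\sum_{k\in J}\omega_k^2|X_k|^2,\qquad\widehat X(h)=\sum_{k\in J}h^{-2k}\omega_kX_k,\qquad h=e^{\mathrm i\vartheta},\quad|\vartheta|\le\frac\pi2.$$

By Parseval's identity, $\|X\|_J$ is the norm of $\widehat X$ in $L^2(d\vartheta/\pi)$. We write $\simeq$ for equality up to $O(R)$ in this norm, where

$$R=\varepsilon\|\delta\|_J+\varepsilon\|(\theta_{k+1}-\theta_k)_k\|_J+\varepsilon^2(\omega_K+\omega_N).$$

Set $\ell=2-h-h^{-1}\in[0,2]$ and $\sigma=(h-1)/(h+1)$. The number $\sigma$ is purely imaginary and $|\sigma|\le1$. Let $\phi[\cdot,\cdot]$ denote a divided difference. We claim that, for $\phi$ holomorphic and $O(1)$ on $|\lambda|<3$,

$$\widehat{\langle\phi U\rangle}\simeq-h\sigma\,\phi[0,\ell]\,\widehat\delta,\qquad\widehat{\langle\phi D\rangle}\simeq\Big(\frac{\phi(0)}{1+h}-\sigma\,\phi[0,\ell]\Big)\widehat\delta.\tag{17}$$

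Call $\Phi(h;\lambda,\beta,\theta)$ a *symbol* if it is continuous in $h$ and, uniformly in $h$, holomorphic and $O(1)$ on the polydisc

$$|\lambda|<2-\eta/2,\qquad|\beta-1|<\eta/100,\qquad|\theta-1|<\eta/100.$$

Write $\Phi^0=\Phi(h;0,1,1)$ and

$$[\Phi;V_k]=\sum_{k\in J}h^{-2k}\omega_k\langle\Phi(h;\lambda,\beta_k,\theta_k)V_k\rangle.$$

Three rules hold:

1. $[\Phi;D_{k+1}]\simeq[h^2\theta\,\Phi;D_k]$ and $[\Phi;U_{k-1}]\simeq[\Phi/(h^2\theta);U_k]$.
2. $[\Phi;\delta_kW_{k+1}]\simeq\Phi^0\widehat\delta$.
3. $[\Phi;U_k]=0$ if $\Phi$ does not depend on $\lambda$.

Rule 3 follows from $\langle U_k\rangle=0$. For the other two, expand in monomials $\lambda^i(\beta-1)^j(\theta-1)^m$ and apply Parseval's identity to each monomial separately. By Cauchy's estimates, the coefficients are $O\big((2-\eta/2)^{-i}(100/\eta)^{j+m}\big)$, uniformly in $h$.

In Rule 2, the constant monomial gives $\Phi^0\widehat\delta$. The others contribute $O(\varepsilon\|\delta\|_J)$ in total, by (13) and the bound $\langle\lambda^iW_{k+1}\rangle\le(2-\eta)^{i-1}a_{k+1}$ for $i\ge1$.

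In Rule 1, shift the summation index. By (16), the two end terms are $O(\varepsilon^2(\omega_K+\omega_N))$. The remaining error comes from evaluating $(\beta,\theta)$ at a neighboring index. This changes $(\beta-1)^j(\theta-1)^m$ by at most

$$(j+m)\,O(\varepsilon)^{j+m-1}\big(|\delta_k|+|\theta_{k+1}-\theta_k|\big).$$

Multiplying by (16) and summing the convergent series gives $O(R)$.

Now put $y=h\sqrt\theta$, $B=1+\beta-\lambda$ and $\Gamma=\sqrt\beta\,(y+y^{-1})$. Rules 1 and 2 turn (14) into

$$\begin{aligned}{}[(1+y^2)\Phi;D_k]-[B\Phi;U_k]&\simeq\Phi^0\widehat\delta,\\ [B\Phi;D_k]-[\beta(1+y^{-2})\Phi;U_k]&\simeq\Phi^0\widehat\delta.\end{aligned}\tag{18}$$

On the polydisc, $|\Gamma-2\cos\vartheta|\le\eta/25$ and $\cos\vartheta\ge0$. Thus $\operatorname{Re}(B+\Gamma)\ge\eta/4$, and $1/(B+\Gamma)$ is a symbol. This is the main use of the assumption $\alpha L<2$.

Apply the first relation in (18) to $\sqrt\beta\,\Phi/(y(B+\Gamma))$, apply the second to $\Phi/(B+\Gamma)$, and add. The result is

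$$[\Phi;D_k]\simeq[\sqrt\beta\,\Phi/y;U_k]+\frac{\Phi^0}{1+h}\,\widehat\delta.\tag{19}$$

Substituting (19) into the first relation in (18) gives

$$[(\Gamma-B)\Phi;U_k]\simeq-h\sigma\,\Phi^0\widehat\delta.$$

Here $\Gamma-B=\lambda-\ell^*$, where $\ell^*=1+\beta-\Gamma$ satisfies $|\ell^*|<2.1$ and $(\ell^*)^0=\ell$. Take $\Phi=\Psi\,\phi[\lambda,\ell^*]$, with $\Psi$ a symbol independent of $\lambda$. Rule 3 yields

$$[\Psi\phi;U_k]\simeq-h\sigma\,\Psi^0\phi[0,\ell]\,\widehat\delta.$$

The choice $\Psi=1$ proves the first part of (17). The choice $\Psi=\sqrt\beta/y$, together with (19), proves the second.

We call a sequence *negligible* if it is a bounded number of terms of the forms $O(\varepsilon|\delta_k|)$, $\langle\phi_kU_k\rangle$ and $\langle\phi_kD_k\rangle$, where each $\phi_k$ is holomorphic and $O(\varepsilon)$ on $|\lambda|<7/2$. A negligible sequence has norm $O(R)$. To see this, expand $\phi_k$ in powers of $\lambda$ and apply (17) to $(\lambda/3)^i$. The resulting bound is $O(\varepsilon)\sum_i(6/7)^i(\|\delta\|_J+R)$.

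**Step 3: an energy bound.** Define

$$Q(u)=1-(1+\lambda-\beta)u+\lambda u^2,\qquad\chi(\lambda,\beta)=\int_0^1\frac{-\log u}{Q(u)}\,du.$$

Since $Q=1-\lambda u(1-u)+(\beta-1)u$, the function $\chi$ is holomorphic and bounded for $|\lambda|<7/2$ and $|\beta-1|<1/16$. With $B=1+\beta-\lambda$, differentiation in $u$ gives

$$\Big(\frac{uQ'}{Q}\Big)'=\frac{(4\beta-B^2)u-(2-B)Q}{Q^2}.$$

Multiply by $\log u$ and integrate by parts, using $Q(0)=1$ and $Q(1)=\beta$. With $\chi_\beta=\partial\chi/\partial\beta$, we get

$$(4\beta-B^2)\chi_\beta+(2-B)\chi=-\log\beta.\tag{20}$$

Let

$$I_k(\beta)=\beta_{k+1}W_{k+1}-BC_k+\beta W_k=v_k^2+(2-B)z_kv_k+\lambda z_k^2,$$

$$H_k(\beta)=\langle\chi I_k(\beta)\rangle+\tfrac12(\beta\log\beta-\beta+1),\qquad\mathcal H_k=H_k(\beta_k).$$

By (10), $I_{k+1}(\beta_{k+1})=I_k(\beta_{k+1})$. Hence $\mathcal H_{k+1}-\mathcal H_k=\delta_k\Omega_k$, where $\Omega_k$ is the mean of $H_k'$ between $\beta_k$ and $\beta_{k+1}$. Using (20) and $2C_k=D_k+B_kW_k$, we find

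$$H_k'(\beta)=\big\langle\chi_\beta\,\big(\beta_{k+1}U_k+(\beta_{k+1}-\beta)W_k\big)\big\rangle-\tfrac12\big\langle(B\chi_\beta+\chi)\big(D_k-(\beta-\beta_k)W_k\big)\big\rangle.$$

Let $\phi_1$ and $\phi_2$ be $\chi_\beta$ and $-\frac12(B\chi_\beta+\chi)$ evaluated at $\beta=1$. Up to a negligible sequence,

$$\Omega_k=\langle\phi_1U_k\rangle+\langle\phi_2D_k\rangle+\tfrac12\big(\phi_1(0)-\phi_2(0)\big)\delta_k.$$

Apply (17) with $K=0$ and $\omega_k=1$. Note that $\operatorname{Re}(-h\sigma)=\ell/2$ and $\operatorname{Re}(1+h)^{-1}=1/2$. Up to $O(R)$, therefore, $\widehat\Omega$ equals $\widehat\delta$ times a multiplier whose real part is

$$\frac12\phi_1(\ell)=\frac12\int_0^1\frac{u\log u}{(1-\ell u(1-u))^2}\,du\le-\frac18.$$

Here $R=\varepsilon\|\delta\|_J+2\varepsilon^2$, so Parseval's identity gives

$$\mathcal H_N-\mathcal H_0\le-\tfrac18\|\delta\|_J^2+O(R\|\delta\|_J)\le O(\varepsilon^4).$$

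Put $\chi_0=\chi(\cdot,1)$. Then $\chi_0(0)=1$ and $1\le\chi_0\le2$ on $[0,2]$. In particular,

$$\mathcal H_0=\langle\chi_0\lambda W_0\rangle\le\varepsilon^2/4.$$

By (13) and (15),

$$\beta_N-1=2(q_N-1)+O(\varepsilon^2),\qquad\langle\chi_0z_Nv_N\rangle=q_N-1+O(\varepsilon^2).$$

Expanding at $\beta=1$ now gives

$$\mathcal H_N=\Big\langle\chi_0\Big(\big(v_N+\tfrac12\lambda z_N\big)^2+\lambda\big(1-\tfrac14\lambda\big)z_N^2\Big)\Big\rangle-(q_N-1)^2+O(\varepsilon^3).$$

We conclude that

$$\big\|v_N+\tfrac12\lambda z_N\big\|^2+\tfrac12a_N\le(q_N-1)^2+\tfrac14\varepsilon^2+O(\varepsilon^3).\tag{21}$$

**Step 4: control of the comparison sequence.** Put

$$d_k=r_{k+1}-t_kr_k,\qquad s_k=r_{k+1}+t_kr_k,\qquad G_k=2+2\beta_k-\nu-\lambda,$$

$$m_k=2t_k-\frac1{n_k}\Big\langle\frac{d_k^2}{\lambda-\nu}+\frac{s_k^2}{G_k}\Big\rangle.$$

We show that $m_N\ge-O(\varepsilon)$. By (10) and (11),

$$d_k-p_kd_{k-1}=-(\lambda-\nu)r_k,\qquad s_k+p_ks_{k-1}=G_kr_k.$$

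Factoring the differences of squares gives

$$\Big\langle\frac{d_k^2-p_k^2d_{k-1}^2}{\lambda-\nu}+\frac{s_k^2-p_k^2s_{k-1}^2}{G_k}\Big\rangle=2(t_k-p_k)n_k.$$

With $w_0=1$ and $w_{k+1}=w_kt_k/p_{k+1}$, this identity becomes

$$w_{k+1}m_{k+1}=w_km_k+w_k\delta_k\Theta_k,\qquad\Theta_k=\frac2{n_k}\Big\langle\frac{s_k^2}{G_kG_{k+1}}\Big\rangle.\tag{22}$$

At $k=0$ it gives $m_0=2-4\langle W_0/G_0\rangle=1+O(\varepsilon^2)$. Since $s_k/\|r_k\|=2z_k+O(\varepsilon)$, we also have $\Theta_k=\frac12+O(\varepsilon)$.

Set $K=\lceil1/\varepsilon\rceil$. For $k\le\min(K,N)$ we have $w_k=O(1)$, so (16) and (22) give $w_km_k=1+O(\varepsilon)>0$. We may therefore assume $N>K$.

Let

$$e_k=\frac{\gamma_{k+1}}{\gamma_k}-1=\frac\nu{\gamma_k}+p_{k+1}-1.$$

From (11), $\gamma_k\ge\nu\sum_{j=0}^k(1-O(\varepsilon))^j$. Hence $e_k=O(\varepsilon)$ for $k\ge K-1$. Direct substitution in (11) gives

$$\delta_k=t_ke_k-p_k\frac{e_{k-1}}{1+e_{k-1}},\qquad t_{k+1}-t_k=-\gamma_ke_k.\tag{23}$$

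Write $\Delta\Theta_k=\Theta_{k+1}-\Theta_k$. We sum (22) by parts, using (23), $w_kp_k=w_{k-1}t_{k-1}$ and $m_K>0$:

$$w_Nm_N\ge\sum_{k=K}^{N-1}\frac{w_kt_k}{1+e_k}\big(\Theta_ke_k^2-e_k\Delta\Theta_k\big)-O\big(\varepsilon(w_K+w_N)\big).\tag{24}$$

We now apply Step 2 with $\omega_k=\sqrt{w_k}$, so that $\theta_k=\sqrt{\beta_k}/t_{k-1}$. By (23), $R=O(R')$, where

$$R'=\varepsilon\|e\|_J+\varepsilon(\omega_K+\omega_N).$$

Shifting a scalar sequence $X_k=O(\varepsilon)$ by $\pm1$ multiplies its transform by $h^{\pm2}$, up to an error $O(\varepsilon\|X\|_J+\varepsilon(\omega_K+\omega_N))$. Thus (23) also gives

$$\widehat\delta=(1-h^{-2})\,\widehat e+O(R').$$

To compute $\Delta\Theta_k$, use

$$\frac{s_k^2}{n_k}=\beta_{k+1}W_{k+1}+2t_kC_k+t_k^2W_k,\qquad\frac2{G_{k+1}G_{k+2}}-\frac2{G_kG_{k+1}}=-\frac{4(\delta_k+\delta_{k+1})}{G_kG_{k+1}G_{k+2}}.$$

With $\phi(\lambda)=2/(4-\lambda)^2$, these identities give

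$$\Delta\Theta_k=\langle\phi\,(U_{k+1}+2D_{k+1}+U_k)\rangle+\tfrac18\delta_{k+1}-\tfrac14(\delta_k+\delta_{k+1}),$$

up to negligible sequences, their shifts by one, and a term $O(\varepsilon|e_k|)$. By (17), $\widehat{\Delta\Theta}=\mathcal M\,\widehat e+O(R')$, where

$$\mathcal M=(1-h^{-2})\Big(-h\sigma(1+h)^2\phi[0,\ell]+\frac{h^2}{4(1+h)}-\frac{h^2}8-\frac14\Big).$$

Since $-h\sigma(1-h^{-2})=\ell$ and $4-\ell=(1+h)^2/h$, this simplifies to

$$\mathcal M=\frac{(1+\sigma)^2-1}2-\frac{h^2-h^{-2}}4,\qquad\operatorname{Re}\mathcal M=\frac{\sigma^2}2\le0.$$

It follows that $\sum_{k\in J}w_ke_k\Delta\Theta_k\le O(R'\|e\|_J)$ and $\|\Delta\Theta\|_J=O(\|e\|_J+R')$. Because $t_k/(1+e_k)=1+O(\varepsilon)$, the sum in (24) is at least

$$\tfrac12\|e\|_J^2-O(R'\|e\|_J)\ge-O\big(\varepsilon^2(w_K+w_N)\big).$$

In (24) we discarded the term $w_Km_K=1+O(\varepsilon)$. Restoring it absorbs the error $O(\varepsilon w_K)$, since $w_K=O(1)$. Hence $m_N\ge-O(\varepsilon)$.

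Finally, $\langle s_N^2/G_N\rangle/n_N=1+O(\varepsilon)$, so $\langle d_N^2/(\lambda-\nu)\rangle\le2n_N$. Since $\langle r_Nd_N\rangle=(q_N-t_N)n_N$, the Cauchy–Schwarz inequality gives

$$(q_N-t_N)^2\le2a_N.\tag{25}$$

**Step 5: closing the induction.** Projection onto $z_N$ shows that

$$\big\|v_N+\tfrac12\lambda z_N\big\|^2\ge\big(q_N-1+\tfrac12a_N\big)^2=(q_N-1)^2+O(\varepsilon^3).$$

Thus (21) gives $a_N\le\varepsilon^2/2+O(\varepsilon^3)\le\varepsilon^2$. By (15) and the monotonicity of $q+(1-q)^2$ on $[1/2,\infty)$,

$$q_N\ge q_{N-1}+(1-q_{N-1})^2-\varepsilon^2\ge1-\varepsilon.$$

Then (25) and $\gamma_N>0$ give $\gamma_N\le(1+\sqrt2)\varepsilon$ and $|q_N-1|\le\sqrt2\,\varepsilon$. Returning to (21),

$$\|v_N\|\le\sqrt{\tfrac94\varepsilon^2+O(\varepsilon^3)}+\tfrac12\sqrt{2a_N}\le3\varepsilon.$$

This proves (12) for $k=N$. No constant depends on $N$, $\nu$ or the dimension, so one choice of $\varepsilon$ serves throughout.

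By (11), $\beta_k=(1-\gamma_{k-1})(\gamma_k-\nu)/\gamma_{k-1}$ for $k\ge1$. Hence

$$\frac{n_l}{n_0}=\frac{(1-\nu)(\gamma_l-\nu)}\nu\prod_{k=1}^{l-1}(1-\gamma_k)\Big(1-\frac\nu{\gamma_k}\Big)\le\frac{3\varepsilon}\nu(1-\sqrt\nu)^{2l-2}\le\frac{(1-\sqrt\nu)^{2l}}\nu.$$

Letting $\nu\uparrow\mu$ proves (9). ∎

The hypothesis on $\beta_1$ fails only when a plain gradient step has already reduced the residual by a fixed factor. This gives a guarantee from every starting point.

**Corollary 1.** *Let $0<\alpha L\le2-\eta$ and $0<c\le c_\eta$. Take plain gradient steps until the first $j$ with $n_{j+1}\ge(1-c)n_j$, and use (4) from then on. For every starting point,*

$$\|r_l\|\le\max\{1,(\alpha\mu)^{-1/2}\}\,\max\{\sqrt{1-c},\,1-\sqrt{\alpha\mu}\}^l\,\|r_0\|.$$

*In particular, (9) holds whenever $\alpha\mu\le c^2/4$.*

*Proof.* Each of the first $j$ steps contracts the residual by $\sqrt{1-c}$, and if there is no such $j$, every step does. The remaining iterates are those of FRGD started at $x_j$, to which Theorem 2 applies. ∎

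By Proposition 1, the factor $1-\sqrt{\alpha\mu}$ cannot be reduced. Theorem 2 also fails for $\eta=0$. Indeed, (5) with $a=2$ gives $q_k=(-1)^{k+1}$, so $\beta_1=1$ and the residual norm is constant.

## 3 Minimizing the sum of two functions

Define the forward–backward map of (1) by

$$T(x)=\arg\min_y\Big(\alpha\tau f(y)+\tfrac12\|y-x+\alpha\nabla g(x)\|^2\Big).$$

Hu et al. [1] insert the FR coefficient into FISTA [18]:

$$x_{k+1}=T\big(x_k+\beta_k(x_k-x_{k-1})\big),\qquad\beta_k=\frac{\|\nabla g(x_k)\|^2}{\|\nabla g(x_{k-1})\|^2}.\tag{26}$$

Their theorem does not cover (26), even for $f=0$, because the gradient is taken at the extrapolated point.

### 3.1 Quadratic problem

**Theorem 3.** *Let $f=0$, let $g$ be as in (3), and let $0<\alpha\le1/L$. Put $s=\sqrt{\alpha\mu}$. For every starting point and every $l\ge0$, iteration (26) satisfies*

$$\|r_l\|\le\frac{1+s}s\left(\frac{1-s}{1+s}\right)^{l/2}\|r_0\|.$$

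*Proof.* It suffices to prove the bound for each $s\in(0,\sqrt{\alpha\mu})$. Put $\xi=1-s^2$ and $Y=(I-\alpha A)/\xi$, so that $0\preceq Y\prec I$. Define

$$p_0=0,\qquad t_0=\xi,\qquad p_k=\beta_k/t_{k-1},\qquad t_k=\xi(1+\beta_k-p_k),$$

$$d_k=r_{k+1}-t_kr_k,\qquad E_k=d_k^{\mathsf T}Y(I-Y)^{-1}d_k\ge0.$$

The residual recurrence reads $r_{k+1}=Yv$ with $v=t_kr_k+\xi p_kd_{k-1}$. Hence $\xi p_kd_{k-1}=d_k+(I-Y)v$, and

$$\xi^2p_k^2E_{k-1}\ge E_k+2d_k^{\mathsf T}r_{k+1}\ge E_k+n_{k+1}-t_k^2n_k.$$

We claim that $0<t_k\le\xi$ and $\xi^2p_k^2E_{k-1}\le t_kn_k$. This holds for $k=0$. Assume it for $k$, and write $t=t_k$ and $p=p_{k+1}$. Then $0\le E_k\le t(1+t-p)n_k$. Thus $p\le1+t$, and

$$t_{k+1}=\xi(1-p+pt)\in[\xi t^2,\xi].$$

Since $(1-p+pt)-p(1+t-p)=(1-p)^2$, we also have

$$\xi^2p^2E_k\le\xi^2p(1+t-p)\,n_{k+1}\le t_{k+1}n_{k+1}.$$

This proves the claim. For $l\ge1$, therefore,

$$\frac{n_l}{n_0}=\frac{\xi-t_l}{1-\xi}\prod_{k=1}^{l-1}\frac{t_k(\xi-t_k)}{\xi(1-t_k)}\le\frac{1-s^2}{s^2}\left(\frac{1-s}{1+s}\right)^{l-1},$$

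where we used $(1-s)^2(1-t)-t(\xi-t)=(t-1+s)^2$. ∎

### 3.2 Convex $\ell_1$ minimization

Let $f=\|\cdot\|_1$ and $g(x)=\frac12\|Mx-b\|^2$. At a nonzero minimizer $\nabla g$ does not vanish, so the coefficient in (26) tends to one whenever the iterates converge to it. We form the coefficient from $x-T(x)$ instead, and use the update (6):

$$y_k=T(x_k),\qquad x_{k+1}=y_k+\beta_k(y_k-x_{k-1}),\qquad\beta_k=\frac{\|x_k-y_k\|^2}{\|x_{k-1}-y_{k-1}\|^2},\quad\beta_0=0.\tag{27}$$

We run (27) in cycles $j=1,2,\dots$. Cycle $j$ starts from $x_0=u_j$. It ends at the first $k$ for which $\operatorname{sign}y_k\ne\operatorname{sign}u_j$ or $k=j$. Then $u_{j+1}$ is whichever of $y_0$ and $y_k$ has the smaller objective value. The method stops if $x_k=y_k$.

**Theorem 4.** *Suppose that (1) has a unique minimizer $x^*\ne0$, with support $S$, and that $|\nabla_ig(x^*)|<\tau$ for $i\notin S$. Let $0<\alpha<2/\|M\|^2$ and $\xi_S=\|I-\alpha M_S^{\mathsf T}M_S\|$, where $M_S$ consists of the columns indexed by $S$. Then $\xi_S<1$. For every $u_1$, the method either stops at $x^*$ or satisfies*

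$$\limsup_{j\to\infty}\|u_j-x^*\|^{1/N_j}\le\varrho(\xi_S),$$

*where $N_j$ is the number of evaluations of $T$ before cycle $j$.*

*Proof.* Along a null vector of $M_S$, the objective would be affine near $x^*$, contradicting uniqueness. Thus $M_S$ is injective and $\xi_S<1$. The descent inequality for proximal gradient steps gives

$$F(u_{j+1})\le F(Tu_j)\le F(u_j)-\Big(\frac1\alpha-\frac{\|M\|^2}2\Big)\|u_j-Tu_j\|^2.$$

Since $F$ is coercive, the sequence $u_j$ is bounded, and its cluster points are fixed points of $T$. Hence $u_j\to x^*$.

By the strict inequalities off $S$, there is a ball around $x^*$ on which $\operatorname{sign}T(x)=\operatorname{sign}x^*$. For points of this ball supported on $S$, the map $T$ is a gradient step for $\frac12\|M_S(x-x^*)_S\|^2$. By Theorem 1, the iterates of (6) for this quadratic satisfy

$$\|x_k-x^*\|\le C\varrho(\xi_S)^k\|x_0-x^*\|,$$

with $C$ independent of $k$ and $x_0$.

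Let $j$ be large. If $u_j$ has the wrong signs, cycle $j$ ends at $k=0$ and $u_{j+1}$ has the correct signs. If $u_j$ has the correct signs, the quadratic iteration started there stays in the ball. It therefore coincides with (27), the cycle runs to $k=j$, and $u_{j+1}$ again has the correct signs.

On vectors with these signs, $F(x)-F(x^*)=\frac12\|M(x-x^*)\|^2$. Since $F(u_{j+1})\le F(y_j)$, we obtain

$$\|u_{j+1}-x^*\|\le C'\varrho(\xi_S)^j\|u_j-x^*\|$$

for all large $j$. The result follows from $N_j=j^2/2+O(j)$. ∎

The reduction to the support is standard; see [19, 20]. Local rates of the same accelerated order are known for tuned or restarted inertial methods [20]. Theorem 4 attains the exact Chebyshev factor associated with the local factor $\xi_S$ of iterative soft thresholding, without estimating the spectrum on the support.

## 4 Conclusion

We replaced the conditional estimate (2) by bounds that hold at every iteration. Rescaled FRGD satisfies the CG residual bound, and FRGD itself has the sharp rate $1-\sqrt{\alpha\mu}$ up to the stability limit of gradient descent, under a condition on $\beta_1$.

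We have not computed a numerical value of $c_\eta$. We also do not know whether FRGD converges from every starting point for every $\alpha<2/L$ when the momentum is not delayed. A convergence theory for (26) with $f\ne0$ remains open.
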